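\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Convergence of Gradient Descent with Neural Tangent Kernel Weights: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Physics-informed neural networks are often trained with loss weights that are recomputed from the neural tangent kernel (NTK) as training proceeds. The main theorem of Hirsch and Pichi (arXiv:2511.15530) states that, under spectral and Lipschitz bounds, the time averages of the squared gradient norms of this iteration tend to zero. We show that the theorem is false as stated, even for the exact NTK weights and arbitrarily small learning rates. We then prove a corrected theorem in a few lines. It gives geometric convergence, drops one of the original assumptions, and allows the whole original range of learning rates. It adds one hypothesis, on the drift of the weights, and for Lipschitz weights this hypothesis is necessary. We also determine exactly which spectral bounds guarantee convergence for general weights without it. Finally, we give a short proof of the error bounds for the randomized NTK estimator of the same paper, with better dependence on the dimension.
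\end{abstract}

\section{Introduction}

A physics-informed neural network (PINN) approximates the solution of a differential equation by minimizing a weighted sum of squared interior and boundary residuals \cite{Raissi}. The outcome is sensitive to the weights, and a widely used remedy is to recompute them during training from the \textit{neural tangent kernel} (NTK) of the model \cite{Jacot,WangNTK}. Each step of the resulting algorithm decreases the current loss, but the loss changes from one step to the next, so the usual theory of gradient descent does not apply.

Hirsch and Pichi \cite{HP} study this algorithm when the loss gradients are Lipschitz and the eigenvalues of the kernel $K$ and the weight matrix $\Lambda$ stay in fixed positive intervals. Their main theorem \cite[Theorem 2]{HP} asserts that the averaged squared gradient norms are $O(1/T)$ after $T$ steps. It is deduced from a similar statement for the residuals \cite[Theorem 1]{HP}, by a second descent argument.

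In looking for a simpler proof, one meets two questions. First, is the theorem true at its stated strength? Its proof treats the product $K\Lambda$ as a symmetric matrix, which it need not be. Second, if the theorem is not true, how much of it survives, and how simply can that be proved?

The answer to the first question is no, so \emph{the theorem as stated has no proof, simple or otherwise}. Theorem \ref{thm:counter} gives an analytic problem with two parameters and the exact NTK weights that satisfies every assumption of \cite{HP}. Its residuals and gradients stay bounded away from zero for every initialization and every small learning rate.

For the second question, we follow a single quantity, the current weighted loss. A gradient step contracts it by a fixed factor, and a change of weights expands it by a factor that is easy to bound. Multiplying these factors gives Theorem \ref{thm:main}: the convergence is geometric whenever the weights drift more slowly than the loss contracts. The proof uses one descent step and needs no preliminary theorem on the residuals. For Lipschitz weights, Corollary \ref{cor:necessary} shows that it yields the limits claimed in \cite[Theorem 2]{HP} on every trajectory for which they are true.

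\textit{Outline.}
Section \ref{sec:literature} discusses earlier work, and Section \ref{sec:NTK} fixes the notation. Section \ref{sec:convergence} recalls the claims of \cite{HP} and proves the corrected results. Section \ref{sec:counter} contains the counterexamples. In Section \ref{sec:fast}, we turn to the other contribution of \cite{HP}, a randomized estimator of the NTK, and shorten its error analysis.

\subsection{Literature Review}\label{sec:literature}

For a fixed loss, geometric convergence under the Polyak--\L{}ojasiewicz inequality goes back to \cite{Polyak}; see also \cite{Karimi}. That a lower bound on the NTK supplies this inequality is well known \cite{Oymak,LiuZhuBelkin}. The recent paper \cite{Lyu} verifies such a bound for wide two-layer PINNs with linear constraints and fixed weights. The first half of the proof of Theorem \ref{thm:main} is this standard argument.

For varying weights, the authors of \cite{Zhai} treat linear models and wide networks, assuming that the weights converge. The result closest to Theorem \ref{thm:main} is \cite[Corollary 2]{HP}, which obtains convergence of gradient averages by rejecting weight updates that exceed an additive budget. That corollary does not use the faulty step, and our counterexamples do not affect it. Our multiplicative bookkeeping is borrowed from the stability theory of switched systems, where it appears in the average dwell-time condition \cite{HespanhaMorse} and in its total variation form \cite{Gao}.

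The question of when $AB+BA$ is positive definite for positive definite $A$ and $B$ is classical \cite{Strang}, and the angle argument in Theorem \ref{thm:angle} is that of \cite{Gustafson}. Non-convergence of gradient methods with several losses is known for games \cite{Letcher}, where each player controls separate parameters. We know of no earlier counterexample for NTK weights and of no earlier correction of \cite{HP}. All references to \cite{HP} are to the version dated November 20, 2025.

\section{Neural Tangent Kernel}\label{sec:NTK}

We keep the notation of \cite{HP} where possible. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the order of symmetric matrices as quadratic forms.

\subsection{Physics-Informed Loss}

Let $\calR\in C^1(\calP;\R^n)$ be the \textit{residual} of a model with parameters $\theta\in\calP\subseteq\R^p$. Its first $n_D$ entries are the errors in the differential equation at interior collocation points, and its last $n_B=n-n_D$ entries are the errors in the boundary condition. The matrix $\nabla\calR(\theta)\in\R^{p\times n}$ has the gradients of these entries as columns. The NTK is
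\[
    K(\theta)=\nabla\calR(\theta)^\top\nabla\calR(\theta),
\]
and we write $K_{DD}$ and $K_{BB}$ for its interior and boundary diagonal blocks. Given symmetric weight matrices $\Lambda_0,\Lambda_1,\dots$, the unweighted loss and the weighted loss at step $t$ are
\[
    F(\theta)=\frac12\|\calR(\theta)\|^2,\qquad G_t(\theta)=\frac12\calR(\theta)^\top\Lambda_t\calR(\theta).
\]

\subsection{Adaptive Weights for the Loss}

Gradient descent with adaptive weights and learning rate $\eta>0$ is the scheme
\begin{equation}\label{eq:gd}
    \theta_{t+1}=\theta_t-\eta\nabla G_t(\theta_t)=\theta_t-\eta\nabla\calR(\theta_t)\Lambda_t\calR(\theta_t).
\end{equation}
In \cite{HP}, one has $\Lambda_t=\Lambda(\theta_t)$ for a matrix-valued function $\Lambda$ on $\calP$, and $G_t(\theta)$ is written $G(\theta;\theta_t)$. The principal example is given by the NTK weights of \cite{WangNTK},
\begin{equation}\label{eq:weights}
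    \Lambda(\theta)=\begin{pmatrix}\lambda_D(\theta)I_{n_D}&0\\0&\lambda_B(\theta)I_{n_B}\end{pmatrix},\qquad
    \lambda_D=\frac{\Tr K}{\Tr K_{DD}},\qquad \lambda_B=\frac{\Tr K}{\Tr K_{BB}}.
\end{equation}
Our positive results allow an arbitrary sequence $\Lambda_t$, so they also cover weights that are refreshed only occasionally.

\section{Convergence Analysis}\label{sec:convergence}

We begin with the assumptions of \cite{HP}, numbered as they are there.

\begin{assumption}[Convergence Assumptions]\label{ass}
There are positive constants $\ell_{\min},\ell_{\max},k_{\min},k_{\max},L$ such that, for all $t\ge0$:
\begin{enumerate}[ref={\theassumption.\arabic*}]
    \item\label{ass:domain} The set $\calP$ is open and convex, and $\theta_t\in\calP$.
    \item\label{ass:lambda} The eigenvalues of $\Lambda_t$ lie in $[\ell_{\min},\ell_{\max}]$.
    \item\label{ass:K} The eigenvalues of $K(\theta_t)$ lie in $[k_{\min},k_{\max}]$.
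    \item\label{ass:G} The gradient $\nabla G_t$ is $L$-Lipschitz on $\calP$.
    \item\label{ass:F} The gradient $\nabla F$ is $L$-Lipschitz on $\calP$.
\end{enumerate}
\end{assumption}

In \cite{HP}, Assumption \ref{ass:G} is imposed with $\Lambda(z)$ in place of $\Lambda_t$ for every $z\in\calP$. All of our counterexamples satisfy this stronger form.

Under Assumption \ref{ass}, and for $\eta<\eta_*:=\min\left\{\frac{2k_{\min}\ell_{\min}}{Lk_{\max}\ell_{\max}^2},\frac2L\right\}$, Theorems 1 and 2 of \cite{HP} assert that for all $T\ge1$,
\begin{align}
    \frac1T\sum_{t=0}^{T-1}\|\calR(\theta_t)\|^2&\le\frac{\|\calR(\theta_0)\|^2-\|\calR(\theta_T)\|^2}{T\eta},\label{eq:claim1}\\
    \frac1T\sum_{t=0}^{T-1}\|\nabla G_t(\theta_t)\|^2&\le\frac{G_0(\theta_0)-G_T(\theta_T)}{T\eta(1-L\eta/2)}+\frac{2\ell_{\max}}{T\eta^2}\|\calR(\theta_0)\|^2.\label{eq:claim2}
\end{align}
Together with \cite[Corollary 1]{HP}, which concerns the weights \eqref{eq:weights}, they conclude that as $T\to\infty$,
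\begin{equation}\label{eq:limits}
    \frac1T\sum_{t=0}^{T-1}\|\calR(\theta_t)\|^2\to0,\qquad
    \frac1T\sum_{t=0}^{T-1}\|\nabla G_t(\theta_t)\|^2\to0,\qquad
    \frac1T\sum_{t=0}^{T-1}\|\nabla F(\theta_t)\|^2\to0.
\end{equation}
These three limits are equivalent, so they do not need separate proofs. Indeed, the identity $\|\nabla\calR\,v\|^2=v^\top Kv$ gives, at the point $\theta_t$,
\begin{equation}\label{eq:sandwich}
    k_{\min}\ell_{\min}^2\|\calR\|^2\le\|\nabla G_t\|^2\le k_{\max}\ell_{\max}^2\|\calR\|^2,\qquad
    k_{\min}\|\calR\|^2\le\|\nabla F\|^2\le k_{\max}\|\calR\|^2.
\end{equation}

\begin{remark}\label{rem:gap}
The proof of \eqref{eq:claim1} in \cite{HP} relies on the inequality $r^\top K\Lambda r\ge k_{\min}\ell_{\min}\|r\|^2$. The eigenvalues of $K\Lambda$ are indeed at least $k_{\min}\ell_{\min}$, but they do not control the quadratic form of a nonsymmetric matrix. For example,
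\[
    K=\begin{pmatrix}1&2\\2&9\end{pmatrix},\quad \Lambda=\diag\left(10,\tfrac{10}9\right),\quad r=\begin{pmatrix}1\\-1\end{pmatrix}\qquad\text{give}\qquad r^\top K\Lambda r=-\frac{20}9,
\]
and this $\Lambda$ is the one prescribed by \eqref{eq:weights}.
\end{remark}

The only tool we need is the following textbook inequality \cite{Nesterov}.

\begin{lemma}[Descent Lemma]\label{lem:descent}
Let $f$ have an $L$-Lipschitz gradient on an open convex set containing $\theta$ and $\theta+v$. Then $f(\theta+v)\le f(\theta)+\langle\nabla f(\theta),v\rangle+\frac L2\|v\|^2$.
\end{lemma}
\begin{proof}
See Appendix \ref{sec:descent}.
\end{proof}

To state the corrected theorem, define the contraction rate $\gamma$ and the \textit{drift} $V_T$ of the weights by
\[
    \gamma=\eta(2-L\eta)k_{\min}\ell_{\min},\qquad V_T=\sum_{t=0}^{T-1}\log\left(1+\frac{\|\Lambda_{t+1}-\Lambda_t\|}{\ell_{\min}}\right).
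\]

\begin{theorem}[Convergence of Residuals and Gradients]\label{thm:main}
Let the iterates \eqref{eq:gd} satisfy Assumptions \ref{ass:domain}--\ref{ass:G}, and let $\eta<2/L$. Then
\begin{equation}\label{eq:main}
    G_T(\theta_T)\le e^{V_T-\gamma T}G_0(\theta_0)\qquad\text{for all }T\ge1.
\end{equation}
In particular, if
\begin{equation}\label{eq:drift}
    \limsup_{T\to\infty}\frac{V_T}{T}<\gamma,
\end{equation}
then $\calR(\theta_t)$, $\nabla G_t(\theta_t)$ and $\nabla F(\theta_t)$ tend to zero geometrically, and the averages in \eqref{eq:limits} are $O(1/T)$.
\end{theorem}
\begin{proof}
Since $\Lambda_tK(\theta_t)\Lambda_t\succeq k_{\min}\Lambda_t^2\succeq k_{\min}\ell_{\min}\Lambda_t$, we have $\|\nabla G_t(\theta_t)\|^2\ge2k_{\min}\ell_{\min}G_t(\theta_t)$. By Lemma \ref{lem:descent},
\[
    G_t(\theta_{t+1})\le G_t(\theta_t)-\eta\left(1-\frac{L\eta}2\right)\|\nabla G_t(\theta_t)\|^2\le(1-\gamma)G_t(\theta_t)\le e^{-\gamma}G_t(\theta_t).
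\]
Since $\Lambda_{t+1}\preceq\Lambda_t+\|\Lambda_{t+1}-\Lambda_t\|I$ and $I\preceq\Lambda_t/\ell_{\min}$, it follows that
\begin{equation}\label{eq:step}
    G_{t+1}(\theta_{t+1})\le\left(1+\frac{\|\Lambda_{t+1}-\Lambda_t\|}{\ell_{\min}}\right)e^{-\gamma}G_t(\theta_t).
\end{equation}
Iterating gives \eqref{eq:main}. The last assertion follows from $\ell_{\min}\|\calR(\theta_t)\|^2\le2G_t(\theta_t)$ and \eqref{eq:sandwich}.
\end{proof}

Theorem \ref{thm:main} uses neither Assumption \ref{ass:F} nor the first bound in the definition of $\eta_*$. We next show that its one new hypothesis, \eqref{eq:drift}, excludes no convergent trajectory when the weights are Lipschitz along the iterates, meaning that for some $M$,
\begin{equation}\label{eq:lip}
    \|\Lambda_{t+1}-\Lambda_t\|\le M\|\theta_{t+1}-\theta_t\|\qquad\text{for all }t.
\end{equation}

\begin{corollary}[Necessity for Lipschitz and NTK-Based Weights]\label{cor:necessary}
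Suppose that Assumptions \ref{ass:domain}--\ref{ass:G} and \eqref{eq:lip} hold, and let $\eta<2/L$. Then the limits \eqref{eq:limits} hold if and only if \eqref{eq:drift} holds. Under Assumption \ref{ass:K}, the NTK weights \eqref{eq:weights} satisfy \eqref{eq:lip} whenever $\nabla\calR$ is Lipschitz.
\end{corollary}
\begin{proof}
One direction is Theorem \ref{thm:main}. Conversely, if \eqref{eq:limits} holds, then $\log(1+x)\le x$ and the Cauchy--Schwarz inequality give
\[
    \frac{V_T}T\le\frac{M\eta}{\ell_{\min}}\left(\frac1T\sum_{t=0}^{T-1}\|\nabla G_t(\theta_t)\|^2\right)^{1/2}\to0.
\]
For the last statement, $a=(\Tr K_{DD})^{1/2}$ and $b=(\Tr K_{BB})^{1/2}$ are Frobenius norms of blocks of $\nabla\calR$, so they are Lipschitz in $\theta$. At the iterates, $(a,b)$ lies in the square $[\sqrt{k_{\min}},\sqrt{nk_{\max}}]^2$, on which $\lambda_D=1+b^2/a^2$ and $\lambda_B=1+a^2/b^2$ are Lipschitz.
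\end{proof}

The drift condition is easy to verify in several common situations. The second one below is the periodic update rule of \cite[Algorithm 1]{HP}.

\begin{corollary}[Settling Weights, Spaced Updates, and Small Initial Loss]\label{cor:cases}
Under Assumptions \ref{ass:domain}--\ref{ass:G} and for $\eta<2/L$, each of the following implies \eqref{eq:drift}:
\begin{enumerate}[label=(\alph*)]
    \item $\Lambda_{t+1}-\Lambda_t\to0$.
    \item The weights change only once every $m$ steps, where $m>\gamma^{-1}\log(\ell_{\max}/\ell_{\min})$.
    \item The bound \eqref{eq:lip} holds and $q:=M\eta\sqrt{2k_{\max}\ell_{\max}G_0(\theta_0)}/\ell_{\min}<\gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (a), the terms of $V_T$ tend to zero. In case (b), at most $\lceil T/m\rceil$ terms are nonzero, and each is at most $\log(\ell_{\max}/\ell_{\min})$ because $\|\Lambda_{t+1}-\Lambda_t\|\le\ell_{\max}-\ell_{\min}$. In case (c), suppose that $G_t(\theta_t)\le G_0(\theta_0)$. Since $\|\nabla G_t(\theta_t)\|^2\le2k_{\max}\ell_{\max}G_t(\theta_t)$, the term of index $t$ is at most $q$, and \eqref{eq:step} gives $G_{t+1}(\theta_{t+1})\le G_0(\theta_0)$. By induction, $V_T\le qT$.
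\end{proof}

If nothing is assumed about the drift, the argument of \cite[Theorem 1]{HP} can still be repaired when $K$ and $\Lambda$ are sufficiently well conditioned. Define
\[
    \varphi_K=\arcsin\frac{k_{\max}-k_{\min}}{k_{\max}+k_{\min}},\qquad
    \varphi_\Lambda=\arcsin\frac{\ell_{\max}-\ell_{\min}}{\ell_{\max}+\ell_{\min}}.
\]

\begin{theorem}[Convergence under Arbitrary Drift]\label{thm:angle}
Let the iterates \eqref{eq:gd} satisfy Assumptions \ref{ass:domain}--\ref{ass:K} and \ref{ass:F}. Suppose that $\varphi_K+\varphi_\Lambda<\pi/2$, and put $\mu=k_{\min}\ell_{\min}\cos(\varphi_K+\varphi_\Lambda)$. If $\eta<2\mu/(Lk_{\max}\ell_{\max}^2)$, then $\calR(\theta_t)\to0$ geometrically, and the averages in \eqref{eq:limits} are $O(1/T)$.
\end{theorem}
\begin{proof}
Let $K=K(\theta_t)$, $c=(k_{\max}+k_{\min})/2$, and $r\ne0$. Since $\|Kr-cr\|\le\|cr\|\sin\varphi_K$, the angle between $Kr$ and $r$ is at most $\varphi_K$. Likewise, the angle between $\Lambda_tr$ and $r$ is at most $\varphi_\Lambda$. The triangle inequality for angles gives $\langle Kr,\Lambda_tr\rangle\ge\mu\|r\|^2$. Applying Lemma \ref{lem:descent} to $F$, we obtain
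\[
    \|\calR(\theta_{t+1})\|^2\le\left(1-2\eta\mu+L\eta^2k_{\max}\ell_{\max}^2\right)\|\calR(\theta_t)\|^2.
\]
The factor is less than one, and \eqref{eq:sandwich} completes the proof.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We now show that the departures from \cite{HP} in Section \ref{sec:convergence} cannot be avoided. Assumption \ref{ass} does not imply the limits \eqref{eq:limits} (Section \ref{sec:counter-ntk}), the threshold in Theorem \ref{thm:angle} is sharp (Section \ref{sec:counter-sharp}), and the inequalities \eqref{eq:claim1} and \eqref{eq:claim2} can fail even on convergent trajectories (Section \ref{sec:counter-constants}). In the first two examples, $\theta=(s,x)\in\R^2$ and the residual is periodic in $s$. The update direction along the line $x=0$ is parallel to that line, so the discrete scheme preserves the line exactly.

\subsection{Non-Convergence with NTK-Based Weights}\label{sec:counter-ntk}

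\begin{theorem}[Non-Convergence for NTK-Based Weights]\label{thm:counter}
Let $p=2$ and $n_D=n_B=1$. There are a strip $\calP=\R\times(-\delta,\delta)$, a real analytic residual $\calR$, and constants $\eta_0,c>0$ with the following property. For every $\theta_0\in\calP$ and every $0<\eta\le\eta_0$, the scheme \eqref{eq:gd} with the weights \eqref{eq:weights} satisfies Assumption \ref{ass}, with constants independent of $\theta_0$ and $\eta$, and
\[
    \min\big\{\|\calR(\theta_t)\|,\ \|\nabla G_t(\theta_t)\|,\ \|\nabla F(\theta_t)\|\big\}\ge c\qquad\text{for all }t.
\]
In particular, Theorems 1 and 2 and Corollary 1 of \cite{HP} are false.
\end{theorem}
\begin{proof}
We first define the residual. The Bessel function
\[
    J_0(a)=\frac1{2\pi}\int_0^{2\pi}\cos(a\cos s)\,ds=\sum_{j\ge0}\frac{(-a^2/4)^j}{(j!)^2}
\]
satisfies $J_0(0)=1$ and $J_0(\sqrt6)\le1-\frac32+\frac9{16}-\frac3{32}+\frac9{1024}<0$, so it has a zero $A\in(0,5/2)$. Put $\psi_\pm(s)=\frac12\pm A\cos s$. Since $\sin(A\cos s)$ has mean zero,
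\begin{equation}\label{eq:psi}
    |\psi_\pm|<3<\pi,\qquad\psi_++\psi_-=1,\qquad\int_0^{2\pi}\sin\psi_\pm(s)\,ds=2\pi\sin\left(\tfrac12\right)J_0(A)=0.
\end{equation}
With a constant $B>0$ to be chosen below, let $\calR=(e^{w_+},e^{w_-})$, where
\[
    w_\pm(s,x)=\int_0^s\sin\psi_\pm(\sigma)\,d\sigma\ \pm\ x\big(1+\cos\psi_\pm(s)\big)-Bx^2\cos\psi_\pm(s).
\]
By \eqref{eq:psi}, these analytic functions are $2\pi$-periodic in $s$. On the line $x=0$,
\begin{equation}\label{eq:gradw}
    \nabla w_\pm=\big(\sin\psi_\pm,\ \pm(1+\cos\psi_\pm)\big)=(1+\cos\psi_\pm)\left(\tan\frac{\psi_\pm}2,\ \pm1\right),\qquad\|\nabla w_\pm\|^2=2(1+\cos\psi_\pm).
\end{equation}
By \eqref{eq:psi}, we have $1+\cos\psi_\pm>0$ and $\tan(\psi_+/2)+\tan(\psi_-/2)>0$. Hence the two gradients are linearly independent, and $K$ is positive definite on this line.

Next we compute the update direction near the line. The weights \eqref{eq:weights} are $\Tr K/(e^{2w_\pm}\|\nabla w_\pm\|^2)$, so
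\[
    \nabla\calR\,\Lambda\calR=(\Tr K)\sum_\pm\frac{\nabla w_\pm}{\|\nabla w_\pm\|^2}.
\]
Its $x$-component is $h=(\Tr K)H$, where $H=\sum_\pm\partial_xw_\pm/\|\nabla w_\pm\|^2$. From \eqref{eq:gradw} we get $H(s,0)=\frac12-\frac12=0$. To differentiate $H$, we use
\[
    \partial_x\frac{b}{a^2+b^2}=\frac{(a^2-b^2)\,\partial_xb-2ab\,\partial_xa}{(a^2+b^2)^2},\qquad a=\partial_sw_\pm,\quad b=\partial_xw_\pm.
\]
At $x=0$ we have $a^2-b^2=-2\cos\psi_\pm(1+\cos\psi_\pm)$, $\partial_xb=-2B\cos\psi_\pm$, and $\partial_xa=\mp\psi_\pm'\sin\psi_\pm$. Therefore
\[
    \partial_xH(s,0)=B\sum_\pm\frac{\cos^2\psi_\pm}{1+\cos\psi_\pm}+\frac12\sum_\pm\psi_\pm'\,(1-\cos\psi_\pm).
\]
The two cosines never vanish together, because $\psi_++\psi_-=1$ is not a multiple of $\pi$. By periodicity, the first sum has a positive minimum and the second is bounded. We fix $B$ so large that $\partial_xH(s,0)>0$ for all $s$. Then $h(s,0)=0$ and $\partial_xh(s,0)>0$.

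By continuity and periodicity, there are $\delta,\eta_0>0$ such that $K$ is positive definite and $0<\partial_xh\le1/\eta_0$ on the closed strip $\overline\calP=\R\times[-\delta,\delta]$. If $\theta_t=(s_t,x_t)\in\calP$ and $\eta\le\eta_0$, the mean value theorem gives a point $\xi$ between $0$ and $x_t$ with
\[
    |x_{t+1}|=|x_t-\eta h(s_t,x_t)|=\big(1-\eta\,\partial_xh(s_t,\xi)\big)|x_t|\le|x_t|.
\]
Thus the iterates never leave $\calP$, which is Assumption \ref{ass:domain}.

Finally, every continuous function on $\overline\calP$ that is periodic in $s$ attains its extreme values. Applied to the eigenvalues of $\Lambda$ and $K$, this gives Assumptions \ref{ass:lambda} and \ref{ass:K} on the whole strip. Applied to the weights and to the Hessians of $e^{2w_\pm}$, it gives Assumptions \ref{ass:G} and \ref{ass:F}, with one constant $L$ for all $\Lambda(z)$, $z\in\calP$. Applied to the positive function $\|\calR\|$, it gives a positive lower bound, which passes to both gradients by \eqref{eq:sandwich}. So all three limits \eqref{eq:limits} fail, including when $\eta<\min\{\eta_0,\eta_*\}$.
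\end{proof}

\begin{remark}
This $\calR$ is the physics-informed residual of the problem $u'=0$ on $(0,1)$, $u(0)=0$, for the model $u_\theta(y)=e^{w_-(\theta)}+ye^{w_+(\theta)}$. The model is not a standard feedforward network, but the results of \cite{HP} make no assumption on the architecture. There is also no conflict with the convergence test in \cite[Section 5.1]{HP}. There the weights are observed to settle, as in Corollary \ref{cor:cases}(a).
\end{remark}

\subsection{Sharpness of the Spectral Threshold}\label{sec:counter-sharp}

The next example lives on the whole plane, has exact solutions, and works for every learning rate.

\begin{theorem}[Non-Convergence at and beyond the Threshold]\label{thm:sharp}
Let $0<k_{\min}\le k_{\max}$ and $0<\ell_{\min}\le\ell_{\max}$ satisfy $\varphi_K+\varphi_\Lambda\ge\pi/2$. There are real analytic $\calR$ and $\Lambda$ on $\calP=\R^2$ and a constant $L$ such that $\calR$ has zeros and, for every $\eta>0$, the scheme \eqref{eq:gd} with $\Lambda_t=\Lambda(\theta_t)$ and $\theta_0=0$ satisfies Assumption \ref{ass} and $\|\calR(\theta_t)\|=1$ for all $t$.
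\end{theorem}
\begin{proof}
For every $\tau$, the matrix
\[
    \frac{k_{\max}+k_{\min}}2I+\frac{k_{\max}-k_{\min}}2\begin{pmatrix}\cos\tau&\sin\tau\\\sin\tau&-\cos\tau\end{pmatrix}
\]
has eigenvalues $k_{\min}$ and $k_{\max}$. As $\tau$ varies, its first column traces a circle, and the polar angle of this column takes every value in $[-\varphi_K,\varphi_K]$. The same holds for $\ell_{\min},\ell_{\max},\varphi_\Lambda$. Hence there are symmetric matrices $K_*$ and $\Lambda_*$ with the prescribed eigenvalues such that $K_*e_1\perp\Lambda_*e_1$, where $e_1,e_2$ is the standard basis.

Put $b=K_*e_1/\sqrt{(K_*)_{11}}$ and $\omega=\sqrt{\det K_*/(K_*)_{11}}$, so that $K_*=bb^\top+\omega^2e_2e_2^\top$. Let $Q_s$ be the rotation through the angle $\omega s$, and define
\[
    \calR(s,x)=(\cos x)\,Q_s(e_1+b\sin x),\qquad\Lambda(s,x)=Q_s\Lambda_*Q_s^\top.
\]
The residual vanishes at $x=\pi/2$. Since $\Lambda$, $\calR$ and the first two derivatives of $\calR$ are bounded, Assumptions \ref{ass:G} and \ref{ass:F} hold for some $L$. On the line $x=0$,
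\[
    \calR=Q_se_1,\qquad\partial_s\calR=\omega Q_se_2,\qquad\partial_x\calR=Q_sb,\qquad K=Q_sK_*Q_s^\top.
\]
The $x$-component of $\nabla\calR\,\Lambda\calR$ on this line is $b^\top\Lambda_*e_1=0$. The iterates therefore stay on the line, where Assumptions \ref{ass:lambda} and \ref{ass:K} hold and $\|\calR\|=1$.
\end{proof}

By Theorems \ref{thm:angle} and \ref{thm:sharp}, for general weights, Assumption \ref{ass} with given spectral bounds guarantees \eqref{eq:limits} at small learning rates if and only if $\varphi_K+\varphi_\Lambda<\pi/2$.

\subsection{Failure of the Explicit Bounds}\label{sec:counter-constants}

Two examples with $n=p=1$ and $T=1$ explain why Theorem \ref{thm:main} replaces \eqref{eq:claim1} and \eqref{eq:claim2} by \eqref{eq:main}.

For $\calR(\theta)=\theta/2$, $\Lambda=1$, and $\theta_0\ne0$, inequality \eqref{eq:claim1} reads $\eta\le\eta/2-\eta^2/16$. This is false for every $\eta>0$.

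For \eqref{eq:claim2}, take $\calR(\theta)=\theta/20$ and a Lipschitz function $\Lambda:\R\to[1,2]$ with $\Lambda(20)=1$ and $\Lambda=2$ on $(-\infty,16]$. Assumption \ref{ass} holds with $k_{\min}=k_{\max}=1/400$, $\ell_{\min}=1$, $\ell_{\max}=2$, and $L=1/200$, so $\eta_*=100$. With $\theta_0=20$ and $\eta=80$, we get $\theta_1=16$ and $\theta_{t+1}=\frac35\theta_t$ for $t\ge1$. The iterates converge, but $G_0(\theta_0)=0.5$ and $G_1(\theta_1)=0.64$, so the right-hand side of \eqref{eq:claim2} is $-0.14/64+4/6400<0$.

\section{Fast Estimation of the Neural Tangent Kernel}\label{sec:fast}

The error bounds for the randomized estimator in \cite[Theorems 3 and 4]{HP} do not depend on the convergence theory, and they can be proved together. Fix $\theta$ and $\Delta t>0$, write $K=K(\theta)$, and draw $g\sim N(0,I_n)$. The estimator $\widehat K$ of \cite[Algorithm 2]{HP} is given by
\[
    y=\frac{\calR(\theta+\Delta t\,\nabla\calR(\theta)g)-\calR(\theta)}{\Delta t},\qquad\widehat K=\frac{yg^\top+gy^\top}2.
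\]
We write $\overline K$ for the average of $N$ independent copies of $\widehat K$.

\begin{assumption}[Estimation Assumption]\label{ass:sketch}
There is $\beta>0$ such that, for every $v$ in the range of $\nabla\calR(\theta)$, the residual is defined at $\theta+v$ and $\|\calR(\theta+v)-\calR(\theta)-\nabla\calR(\theta)^\top v\|\le\beta\|v\|^2$.
\end{assumption}

This is the Taylor bound that \cite{HP} derives from bounded derivatives and applies to every $g$. We state it directly because a Gaussian step can leave the bounded domain assumed there. As in \cite{HP}, we split the error into a Taylor remainder and a Girard--Hutchinson term \cite{Girard,Hutchinson}. The simplification is to treat the remainder as one matrix of rank at most one, rather than column by column.

\begin{theorem}[Bias and Error Rates of the NTK Estimator]\label{thm:sketch}
Under Assumption \ref{ass:sketch}, let $C=\beta\|K\|$ and $D=2C^2n(n+2)(n+4)\Delta t^2$. Then
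\begin{align*}
    \E\|y-Kg\|&\le Cn\Delta t,&\E\|y-Kg\|^2&\le C^2n(n+2)\Delta t^2,\\
    |\E\Tr\widehat K-\Tr K|&\le Cn\sqrt{n+2}\,\Delta t,&\|\E\widehat K-K\|_F&\le Cn\sqrt{n+2}\,\Delta t,\\
    \E|\Tr\overline K-\Tr K|^2&\le D+\frac4N\|K\|_F^2,&\E\|\overline K-K\|_F^2&\le D+\frac{2(n+1)}N\|K\|_F^2.
\end{align*}
\end{theorem}
\begin{proof}
The first three moments of $\|g\|^2$ are $n$, $n(n+2)$, and $n(n+2)(n+4)$. Assumption \ref{ass:sketch} gives $\|y-Kg\|\le C\Delta t\|g\|^2$, which proves the first line.

Symmetrization fixes $K$, preserves traces, and does not increase the Frobenius norm. We may therefore work with $yg^\top$ in place of $\widehat K$, and write
\[
    yg^\top-K=W+Z,\qquad W=(y-Kg)g^\top,\qquad Z=K(gg^\top-I).
\]
Here $|\Tr W|\le\|W\|_F=\|y-Kg\|\,\|g\|\le C\Delta t\|g\|^3$. The second line follows, since $\E Z=0$ and $\E\|g\|^3\le(\E\|g\|^2\,\E\|g\|^4)^{1/2}=n\sqrt{n+2}$.

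In an orthonormal eigenbasis of $K$, with eigenvalues $\kappa_i$, the vector $g$ is still standard Gaussian, so
\[
    \E(\Tr Z)^2=\sum_i\kappa_i^2\Var(g_i^2)=2\|K\|_F^2,\qquad\E\|Z\|_F^2=\sum_{i,j}\kappa_i^2\Var(g_ig_j)=(n+1)\|K\|_F^2.
\]
Averaging $N$ independent copies divides these by $N$. By convexity, it does not increase the corresponding second moments of $W$, which are at most $D/2$. The inequality $(a+b)^2\le2a^2+2b^2$ gives the third line.
\end{proof}

\begin{remark}
The constant $C$ is uniform in $\theta$ when the first two derivatives of $\calR$ are bounded. Since $\sqrt{n+2}\le n+1$, Theorem \ref{thm:sketch} implies all six bounds in \cite[Theorems 3 and 4]{HP}. Both terms of the last bound are smaller than those given there by a factor of order $n$.
\end{remark}

\section{Conclusion}

Spectral and Lipschitz bounds alone do not make gradient descent with NTK weights converge, so the main theorem of \cite{HP} needs a further hypothesis. A bound on the drift of the weights is sufficient, is necessary for Lipschitz weights, and reduces the proof to one descent step and one comparison of matrices. Without such a bound, convergence for general weights and small learning rates is guaranteed exactly when $\varphi_K+\varphi_\Lambda<\pi/2$. We have not determined the corresponding threshold for the special weights \eqref{eq:weights}, nor whether the behavior in Theorem \ref{thm:counter} occurs for standard feedforward networks.

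\appendix

\section{Proof of Descent Lemma \ref{lem:descent}}\label{sec:descent}
\begin{proof}
The segment from $\theta$ to $\theta+v$ lies in the domain, so
\[
    f(\theta+v)-f(\theta)-\langle\nabla f(\theta),v\rangle=\int_0^1\langle\nabla f(\theta+\tau v)-\nabla f(\theta),v\rangle\,d\tau\le\int_0^1L\tau\|v\|^2\,d\tau=\frac L2\|v\|^2.\qedhere
\]
\end{proof}

\end{document}
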